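\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MT}{\mathcal{M}_T}
\newcommand{\val}{\mathrm{val}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}

\title{\bf Data-Driven Robust Invariant Sets and Gain-Scheduled Controllers
for LPV Systems without Vertex Enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give \emph{linear matrix inequality} (LMI) conditions which certify, from one
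noisy trajectory, that a 0-symmetric polytope is robustly invariant for an
unknown \emph{linear parameter-varying} (LPV) system under gain-scheduled linear
feedback. The conditions of Mejari, Gupta and Piga for this problem are imposed
at every vertex of the polytope and come without a converse. The new conditions
have polynomial size and admit one. For prescribed facet directions, they accept
every set and gain that achieve contraction by $\lambda<1$ after the set of
data-compatible models is enlarged by the factor
$2\sqrt{\ln(en_c)\ln(eTn_w)/(1-\lambda)}$. Here $T$ is the number of samples, and
$n_c$, $n_w$ count the facet pairs of the polytope and of the disturbance set.
For $\lambda=1$ and $n$ states, the factor $2n-1$ suffices. Unless NP has
quasi-polynomial-time algorithms, no polynomial-time test can replace any of the
three square roots by a smaller power. When the vertices are used, the same
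conditions are necessary and sufficient. The facet directions are updated by a
local iteration.
\end{abstract}

\section{Introduction}

A \emph{robust control invariant} (RCI) set certifies that a constrained system
can be operated safely for all time, whatever bounded disturbance acts on
it~\cite{bm}. For linear parameter-varying (LPV) systems with a known model, such
sets can be computed together with their controllers by semidefinite programming,
see \emph{e.g.}~\cite{gmfp}. If only noisy measurements are available, the
certificate has to cover every model that could have produced them.

Several direct data-driven methods meet this requirement. For a time-invariant
system and a given polytope, Bisoffi, De Persis and Tesi~\cite{bdt} characterize
the invariance-inducing gains by a linear program, indexed by the vertices of
either the polytope or the model set. Mejari, Gupta and
Piga~\cite[Thm.~3]{mgp} treat LPV systems. Their sufficient linear matrix
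inequalities (LMIs) yield a 0-symmetric polytope and a gain-scheduled controller.
Mejari, Mulagaleti and Bemporad~\cite{mmb} obtain a linear program for
configuration-constrained polytopes with fixed facet directions and vertex
control laws. Other approaches design a stabilizing gain and then run a set
iteration~\cite{wa}, or use a sum-of-squares hierarchy under a different noise
model~\cite{mds}.

The conditions in~\cite{bdt,mgp,mmb} all enumerate vertices. For symmetric sets,
no choice of shape makes this affordable. A 0-symmetric polytope in $\R^n$ with
$2\sigma$ vertices and $2n_c$ facets satisfies $\ln(2\sigma)\ln(2n_c)\ge cn$, with
an absolute constant $c>0$~\cite{flm}. The number of LMIs in~\cite{mgp}, which is
proportional to $\sigma n_c$, is therefore always $\exp(\Omega(\sqrt n))$. To our
knowledge, it has not been determined how much conservatism is needed to avoid
this growth.

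In this paper we replace the theorem of~\cite{mgp} by a family of LMI conditions
with a converse (Theorem~\ref{thm:main}). One member of the family uses the
vertices and is exact. Another uses no vertices and has polynomial size. Its
conservatism is at most an enlargement of the model set, by a logarithmic factor
when a fixed contraction margin is available and by $2n-1$ when it is not. These
converses hold for prescribed facet directions. The search over directions
remains local, as in~\cite{mgp}. We then show, under a standard complexity
assumption, that the exponents in the logarithmic factor cannot be lowered by any
polynomial-time test (Theorem~\ref{thm:hard}).

The multipliers we use combine the S-procedure with products of linear
constraints, a standard device in global optimization~\cite{sa,ans}. Their
analysis by random rounding, with conservatism measured by enlarging the
uncertainty, follows~\cite{nrt,bnr}. The closest bound is due to Juditsky,
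Kotsalis and Nemirovski~\cite[Thm.~3.1]{jkn}. They approximate the maximum of a
bilinear form over two sets centered at the origin within the square root of a
product of two logarithms. Our model set is neither centered nor symmetric.
Moreover, a factor on the whole form would also multiply the nominal dynamics,
while bounding the nominal and uncertain parts separately leads to
$(1-\lambda)^{-1}$ in place of $(1-\lambda)^{-1/2}$. Polylogarithmic bounds for
bilinear programs with packing constraints appear in~\cite{efg}. On the negative
side, exact verification of control invariance for a known model is
coNP-complete~\cite{vh}. Theorem~\ref{thm:hard} concerns approximation, and its
source of difficulty is the model uncertainty.

\section{Notations and Preliminaries}

We write $\mathbb{I}_m^n=\{m,\dots,n\}$. The vector $\vec A$ lists the columns of
$A$ one below the other, and $\otimes$ is the Kronecker product, so that
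$f^\top Az=\vec A^\top(z\otimes f)$. Absolute values and the signs $\le,\ge$ act
entrywise, while $\succcurlyeq$ is the semidefinite order. The vector of ones is
$\one$, the unit vectors are $e_k$, and $*$ marks a block determined by symmetry.

\begin{lemma}[Affine Farkas lemma, {\cite[Cor.~7.1h]{sch}}]\label{lem:farkas}
Let $a_1,\dots,a_N$ be affine functions such that $\{x:a_l(x)\ge0\ \forall l\}$ is
nonempty. Every affine function that is nonnegative on this set is a nonnegative
combination of $1,a_1,\dots,a_N$.
\end{lemma}

\begin{lemma}[Gaussian maxima]\label{lem:gauss}
Standard Gaussian variables $g_1,\dots,g_N$, not necessarily independent, satisfy
$\E\max_l g_l^2\le2\ln(eN)$.
\end{lemma}
\begin{proof}
Integrate the bound $\Pr(\max_l g_l^2>t)\le\min\{1,Ne^{-t/2}\}$ over $t\ge0$.
\end{proof}

\section{Problem Formulation}

\subsection{LPV system, data and constraints}

We adopt the setting of~\cite{mgp}. The state $x_t\in\R^n$ evolves under the input
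$u_t\in\R^m$, the scheduling parameter $p_t\in\R^s$ and the disturbance $w_t$
according to
\begin{equation}\label{eq:sys}
x_{t+1}=M_o\begin{bmatrix}p_t\otimes x_t\\u_t\end{bmatrix}+w_t,
\qquad M_o=\begin{bmatrix}A_o^1&\cdots&A_o^s&B_o\end{bmatrix}.
\end{equation}
The matrix $M_o$ is unknown. The state and input constraints and the scheduling
and disturbance sets are known:
\begin{align*}
\mathcal X&=\{x:H_xx\le\one\}, & \mathcal U&=\{u:H_uu\le\one\},\\
\mathcal P&=\mathsf{conv}\{p^1,\dots,p^{v_p}\}, & \mathcal W&=\{w:|H_ww|\le\one\}.
\end{align*}
We assume that $H_w\in\R^{n_w\times n}$ has rank $n$. One trajectory
$\{x_t,p_t,u_t\}_{t=1}^{T+1}$ has been recorded, with unmeasured disturbances
$w_t\in\mathcal W$. No rank condition is placed on the data.

\subsection{Set of admissible models and its enlargement}

Let $X_u^p$ be the matrix with columns $[p_t\otimes x_t;\,u_t]$,
$t\in\mathbb I_1^T$. Put $Z=(X_u^p)^\top\otimes H_w$ and
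$d=[H_wx_2;\dots;H_wx_{T+1}]$. The models compatible with the data form the
polyhedron
\begin{equation}\label{eq:MT}
\MT=\{M:|Z\vec M-d|\le\one\},
\end{equation}
which contains $M_o$. Let $z_l^\top$, $l\in\mathbb I_1^{Tn_w}$, be the rows of $Z$.
The range of $z_l^\top\vec M$ over $\MT$ is an interval, which we write as
$[\hat d_l-\rho_l,\hat d_l+\rho_l]$. Widening all these intervals by a factor
$\kappa\ge1$ gives the \emph{enlarged model set}
\begin{equation}\label{eq:MTk}
\MT^\kappa=\{M:|Z\vec M-\hat d|\le\kappa\rho\}.
\end{equation}
Thus $\MT^1=\MT$. If $\MT$ has a center of symmetry, $\MT^\kappa$ is its dilation
about that center. In general $|\hat d_l-d_l|+\rho_l\le1$, so every model in
$\MT^\kappa$ explains the data with disturbances in $\kappa\mathcal W$.

\subsection{Gain-scheduled control and invariance}

The controller is $u=\K(p\otimes x)$, with
$\K=[\K^1\ \cdots\ \K^s]\in\R^{m\times ns}$. The candidate RCI set is
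\begin{equation}\label{eq:S}
\mathcal S=\{x:|C\W^{-1}x|\le\one\}=\W\Theta,
\qquad \Theta=\{\theta:|C\theta|\le\one\}.
\end{equation}
Here $C\in\R^{n_c\times n}$ is fixed, has rank $n$ and has no zero row, and $\W$
is invertible. The pair $(\W,\K)$ \emph{satisfies the constraints} if
$\mathcal S\subseteq\mathcal X$ and $\K(p\otimes x)\in\mathcal U$ for all
$(p,x)\in\mathcal P\times\mathcal S$. For $\kappa\ge1$ and $0<\lambda\le1$, we call
the pair \emph{$(\kappa,\lambda)$-invariant} if
\begin{equation}\label{eq:inv}
M\begin{bmatrix}I_{ns}\\\K\end{bmatrix}(p\otimes x)+w\in\lambda\mathcal S
\qquad\forall\,(x,p,w,M)\in\mathcal S\times\mathcal P\times\mathcal W\times\MT^\kappa .
\end{equation}
Robust invariance, as required in~\cite{mgp}, is the case $\kappa=\lambda=1$. Note
that the disturbance acting in closed loop is not enlarged.

\begin{problem}
From the data, the constraint sets and $C$, construct convex conditions of
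polynomial size such that: 1) every solution gives a robustly invariant pair that
satisfies the constraints; 2) for prescribed facet directions, every
$(\kappa,\lambda)$-invariant pair that satisfies the constraints gives a solution,
with $\kappa$ as small as possible.
\end{problem}

\section{Data-Based LMI Conditions and Their Converse}

We use the variables $\theta=\W^{-1}x$ and $\N=\K(I_s\otimes\W)$ of~\cite{mgp}.
The closed loop becomes
\begin{equation}\label{eq:cl}
x^+=MG(p)\theta+w,\qquad
G(p)=\begin{bmatrix}p\otimes\W\\ \N(p\otimes I_n)\end{bmatrix},
\end{equation}
where $G(p)$ is linear in $p$ and linear in $(\W,\N)$.

\subsection{System constraints}

By Lemma~\ref{lem:farkas}, $a^\top\theta\le1$ holds on $\Theta$ exactly when
$a=C^\top y$ for some $y$ with $\|y\|_1\le1$. Hence the pair satisfies the
constraints if and only if there are matrices $\Y_0,\dots,\Y_{v_p}$ with
\begin{equation}\label{eq:con}
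H_x\W=\Y_0C,\qquad H_u\N(p^j\otimes I_n)=\Y_jC\ \ (j\in\mathbb I_1^{v_p}),
\qquad |\Y_j|\one\le\one\ \ (j\in\mathbb I_0^{v_p}).
\end{equation}

\subsection{Invariance condition}

The difficulty in~\eqref{eq:cl} is the product of the two unknowns $M$ and
$\theta$. In~\cite{mgp} it is removed by placing $\theta$ at a vertex. We allow
$\theta$ to range over larger pieces, as is done for matrix norms
in~\cite[Sec.~3.2]{jkn}. A \emph{cover} of $\Theta$ is a representation
\begin{equation}\label{eq:cover}
\Theta=\mathsf{conv}\bigcup_{i=1}^{\nu}E_i\Theta_i,\qquad
\Theta_i=\{\zeta\in\R^{r_i}:|C_i\zeta|\le\one\},
\end{equation}
in which each $C_i$ has rank $r_i\ge1$. Let $r=\max_ir_i$, and let $n_e$ be the
largest number of rows of a matrix $C_i$. There are two extreme choices.
\begin{itemize}
\item The \emph{trivial cover} has $\nu=1$, $E_1=I_n$ and $C_1=C$. Then $r=n$ and
$n_e=n_c$.
\item The \emph{diagonal cover} has $E_i=\theta^i$ and $C_i=1$ for each pair
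$\pm\theta^i$ of vertices of $\Theta$. Then $r=1$.
\end{itemize}

For $\varkappa=[1;\vec M;\zeta]$, the inclusion $(M,\zeta)\in\MT\times\Theta_i$
reads $\Pi_i\varkappa\ge0$, where
\[
\Pi_i=\begin{bmatrix}1&0&0\\ \one+d&-Z&0\\ \one-d&Z&0\\ \one&0&-C_i\\ \one&0&C_i\end{bmatrix}.
\]
Let $\mathcal C_i$ be the convex cone of polynomials in $(M,\zeta)$ generated by
the squares of affine functions and by the products of two entries of
$\Pi_i\varkappa$. Its members are nonnegative on $\MT\times\Theta_i$. By
Lemma~\ref{lem:farkas}, it contains the product of \emph{any} two affine functions
that are nonnegative on $\MT\times\Theta_i$. The next lemma describes bilinear
inequalities that this cone is guaranteed to certify.

\begin{lemma}\label{lem:key}
Let $\phi(M,\zeta)=\vec M^\top L\zeta$, $\gamma\in\R$, and
$\omega(\kappa)=\sup\{\phi(M,\zeta):M\in\MT^\kappa,\ \zeta\in\Theta_i\}$. Then
$\gamma-\phi\in\mathcal C_i$ in each of the following cases:
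\begin{enumerate}
\item[(a)] $\omega(2r-1)\le\gamma$;
\item[(b)] $\omega(\kappa)<\lambda\gamma$ for some $\kappa>1$ and $0<\lambda<1$ with
\begin{equation}\label{eq:trade}
(\kappa^2-1)(\lambda^{-2}-1)\ge4\ln(en_e)\ln(eTn_w).
\end{equation}
\end{enumerate}
If $C_i$ is square, the right-hand side of~\eqref{eq:trade} can be replaced by
$\pi\ln(eTn_w)$.
\end{lemma}

The proof is given in Appendix~\ref{app:key}.

\subsection{LMI conditions for data-driven invariance}

Fix a matrix $F\in\R^{n_c\times n}$ with nonzero rows $f_k^\top$. These rows are
the directions in which the successor state is bounded. They take the place of
the linearization point in~\cite{mgp}. Define the constants
$\bar w_k=\max_{w\in\mathcal W}f_k^\top w>0$ and the matrices
\[
L_{ijk}(\W,\N)=\big(G(p^j)E_i\big)\otimes f_k ,
\qquad\text{so that}\qquad
\vec M^\top L_{ijk}\zeta=f_k^\top MG(p^j)E_i\zeta .
\]

\begin{theorem}[Data-based LMI conditions with a converse]\label{thm:main}
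Fix $F$ and a cover. Consider the following convex conditions on $\W$, $\N$,
$\D\in\R^{n_c\times n_c}$, $\bm\gamma\in\R^{n_c}$ and symmetric matrices
$\bm\Omega_{ijk}$, for $i\in\mathbb I_1^\nu$, $j\in\mathbb I_1^{v_p}$,
$k\in\mathbb I_1^{n_c}$:
\begin{gather}
F\W=\D C,\qquad \D_{kk}-\sum_{l\ne k}|\D_{kl}|\ge\bm\gamma_k+\bar w_k,\label{eq:lmi1}\\
\begin{bmatrix}\bm\gamma_k&0&0\\ *&0&-\tfrac12L_{ijk}(\W,\N)\\ *&*&0\end{bmatrix}
\succcurlyeq\Pi_i^\top\bm\Omega_{ijk}\Pi_i,\qquad \bm\Omega_{ijk}\ge0.\label{eq:lmi2}
\end{gather}
\begin{enumerate}
\item[(i)] If \eqref{eq:lmi1}--\eqref{eq:lmi2} hold, then $\W$ is invertible and
$\K=\N(I_s\otimes\W^{-1})$ makes $\mathcal S$ robustly invariant.
\end{enumerate}
Conversely, let $(\W,\K)$ be a pair whose facet directions are the rows of $F$,
that is, $F=DC\W^{-1}$ for a diagonal matrix $D\succ0$. Then
\eqref{eq:lmi1}--\eqref{eq:lmi2} have a solution with this $\W$ and with
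$\N=\K(I_s\otimes\W)$ in each of the following cases:
\begin{enumerate}
\item[(ii)] the pair is $(2r-1,1)$-invariant;
\item[(iii)] the pair is $(\kappa,\lambda)$-invariant, where $\kappa$ and
$\lambda<1$ satisfy~\eqref{eq:trade}. If all $C_i$ are square, it suffices that
$(\kappa^2-1)(\lambda^{-2}-1)\ge\pi\ln(eTn_w)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\phi_{ijk}=\vec M^\top L_{ijk}\zeta$. Evaluating both sides
of~\eqref{eq:lmi2} as quadratic forms in $\varkappa$ shows that a multiplier
$\bm\Omega_{ijk}$ exists if and only if
\begin{equation}\label{eq:cone}
\bm\gamma_k-\phi_{ijk}\in\mathcal C_i .
\end{equation}

(i) By~\eqref{eq:cone}, $\phi_{ijk}\le\bm\gamma_k$ on $\MT\times\Theta_i$. Taking
$\zeta=0$ gives $\bm\gamma\ge0$, so $\beta=\bm\gamma+\bar w$ has positive entries.
The expression $f_k^\top MG(p)\theta$ is linear in $\theta$ and in $p$, and the
sets $\Theta$ and $\mathcal W$ are symmetric. By~\eqref{eq:cover}, every successor
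in~\eqref{eq:cl} with $(\theta,p,w,M)\in\Theta\times\mathcal P\times\mathcal W\times\MT$
therefore satisfies $|Fx^+|\le\beta$.

Let $y\in\R^{n_c}$ and choose $k$ with $|y_k|=\|y\|_\infty$. From~\eqref{eq:lmi1}
we get $|(\D y)_k|\ge\beta_k\|y\|_\infty$. Hence $\D$ is invertible, and
$|\D y|\le\beta$ implies $|y|\le\one$. Equivalently,
\begin{equation}\label{eq:dom}
|\D^{-1}|\beta\le\one .
\end{equation}
The matrix $F\W=\D C$ has rank $n$, so $\W$ is invertible and
$C\W^{-1}=\D^{-1}F$. It follows that
$|C\W^{-1}x^+|\le|\D^{-1}|\beta\le\one$, that is, $x^+\in\mathcal S$.

(ii) and (iii) Take $\D=D$ and $\bm\gamma_k=D_{kk}-\bar w_k$, so
that~\eqref{eq:lmi1} holds. Let $\omega$ be the function of Lemma~\ref{lem:key}
for $\phi_{ijk}$. Since $f_k^\top x\le\lambda D_{kk}$ on $\lambda\mathcal S$,
$(\kappa,\lambda)$-invariance gives
\[
\omega(\kappa)\le\lambda D_{kk}-\bar w_k=\lambda\bm\gamma_k-(1-\lambda)\bar w_k .
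\]
In case (ii) this is the hypothesis of Lemma~\ref{lem:key}(a). In case (iii) it
implies that of Lemma~\ref{lem:key}(b), because $\bar w_k>0$. In both
cases~\eqref{eq:cone} follows.
\end{proof}

For the diagonal cover $2r-1=1$, and the conditions with $F=C\W^{-1}$ are
\emph{necessary and sufficient} for robust invariance. In particular, they accept
every pair certified by~\cite[Thm.~3]{mgp}. This extreme case is the
gain-scheduled counterpart of~\cite[Thm.~1]{bdt}.

For the trivial cover no vertex appears, and the converse holds with
\begin{equation}\label{eq:loss}
\kappa=2n-1\quad(\lambda=1),\qquad\qquad
\kappa=2\sqrt{\frac{\ln(eTn_w)\,\ln(en_c)}{1-\lambda}}\quad(\lambda<1).
\end{equation}
Indeed, if $\vartheta\ge1$ denotes the right-hand side of~\eqref{eq:trade}, that
inequality asks for $\kappa^2\ge(1-\lambda^2+\vartheta\lambda^2)/(1-\lambda^2)$, and
this quantity is at most $\vartheta/(1-\lambda)$. For parallelotopes ($n_c=n$), the
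same calculation gives $\kappa=\sqrt{\pi\ln(eTn_w)/(1-\lambda)}$.

The effect of the enlargement vanishes if the trajectory is prolonged so that
$\operatorname{diam}\MT\to0$. To see this, fix finitely many rows of $Z$ that
together have full column rank. On $\MT^\kappa$ they satisfy
\[
|z_l^\top(\vec M-\vec M_o)|\le(\kappa+1)\rho_l\le\kappa\|z_l\|_2\operatorname{diam}\MT ,
\]
so $\MT^{2n-1}$ shrinks to $M_o$. By (ii), a pair that satisfies~\eqref{eq:inv}
for the true model alone, with some $\lambda<1$, is accepted for all large $T$ by
the trivial cover with $F=C\W^{-1}$.

\subsection{Limits of polynomial-time tests}

We now ask whether another method could improve on~\eqref{eq:loss}. Consider
instances with rational entries, $\W=I_n$ and a given $\lambda$. A \emph{test} is
a deterministic algorithm that accepts an instance only if some gain yields a
robustly invariant pair satisfying the constraints. It has \emph{loss $\kappa$} if
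it accepts whenever some gain yields a $(\kappa,\lambda)$-invariant pair
satisfying the constraints.

\begin{theorem}[The exponents cannot be lowered]\label{thm:hard}
Assume that some problem in NP cannot be solved deterministically in time
$\exp((\ln N)^{O(1)})$ on inputs of length $N$. Then no polynomial-time test has
either of the following losses:
\begin{enumerate}
\item[(a)] for all $\lambda<1$, the loss
$\kappa=c\,(\ln(eTn_w))^{a_1}(\ln(en_c))^{a_2}(1-\lambda)^{-a_3}$, with constants
$c\ge1$ and $a_1,a_2,a_3\ge0$ such that $\min\{a_1,a_2,a_3\}<1/2$;
\item[(b)] for $\lambda=1$, the loss $\kappa=\exp((\ln n)^{a})$, with a constant
$0<a<1$.
\end{enumerate}
This holds even for time-invariant systems, a box $\mathcal W$, and data with
$X_u^p$ of full row rank.
\end{theorem}

The proof is given in Appendix~\ref{app:hard}. By (a), no exponent in the second
bound of~\eqref{eq:loss} can be lowered, however much the other two are raised.
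By (b), a polylogarithmic loss requires a contraction margin. We do not claim that
$2n-1$ is optimal for $\lambda=1$.

\section{SDP Program for Enlarging the RCI Set}

The volume of $\mathcal S$ equals $|\det\W|\operatorname{vol}\Theta$. We increase it
by the determinant iteration of~\cite{mgp}, updating $F$ along the way. The
iteration starts from any solution of~\eqref{eq:con}, \eqref{eq:lmi1},
\eqref{eq:lmi2}, for any $F$.

\medskip\noindent\textbf{Algorithm 1 (one iteration).}
Given the current iterate $(W_0,N_0)$, set $F=CW_0^{-1}$ and solve
\begin{equation}\label{eq:sdp}
\begin{array}{lll}
\max&\log\det\W_{\rm obj}\\
\text{subject to}&\W^\top W_0+W_0^\top\W-W_0^\top W_0\succcurlyeq\W_{\rm obj}\succ0,\\
&\eqref{eq:con}&\text{(system constraints)},\\
&\eqref{eq:lmi1},\ \eqref{eq:lmi2}&\text{(invariance)}.
\end{array}
\end{equation}
The off-diagonal entries of $\D$ allow the facets of the new set to differ in
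direction from the rows of $F$.

\begin{proposition}[Recursive feasibility]\label{prop:rec}
Suppose that $(W_0,N_0)$ is part of a solution of~\eqref{eq:con}, \eqref{eq:lmi1},
\eqref{eq:lmi2} for some $F$. Then it is feasible for~\eqref{eq:sdp} with
$\W_{\rm obj}=W_0^\top W_0$. Every feasible point with at least this objective value
satisfies $|\det\W|\ge|\det W_0|$.
\end{proposition}

\begin{proof}
Let $\D,\bm\gamma$ belong to the given solution. The new direction matrix is
$F'=\D^{-1}F$. Each $\mathcal C_i$ is invariant under $\zeta\mapsto-\zeta$, so it
contains both $\bm\gamma_l\pm\phi_{ijl}$. Taking nonnegative combinations
gives~\eqref{eq:cone} for $F'$ with $\bm\gamma'=|\D^{-1}|\bm\gamma$. We also have
$\bar w'\le|\D^{-1}|\bar w$. By~\eqref{eq:dom}, condition~\eqref{eq:lmi1} then
holds with $\D'=I_{n_c}$. Finally, $(\W-W_0)^\top(\W-W_0)\succcurlyeq0$ implies
$\W^\top\W\succcurlyeq\W_{\rm obj}$, and hence $(\det\W)^2\ge\det\W_{\rm obj}$.
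\end{proof}

With the trivial cover,~\eqref{eq:lmi2} consists of $n_cv_p$ LMIs of order
$1+n(ns+m)+n$, each with a multiplier of order $1+2Tn_w+2n_c$. In comparison,
\cite{mgp} uses $2\sigma n_cv_p$ pairs of LMIs. These counts concern the size of
the program; we do not analyze the bit complexity of solving it.

A lighter version is also available. The proof of Lemma~\ref{lem:key}(b) uses
only squares and the products listed in~\eqref{eq:prod} below. After computing
$\hat d$ and $\rho$ by $2Tn_w$ linear programs, one may therefore keep only those
products, with $Tn_w+n_c$ scalar multipliers per LMI. Parts (i) and (iii) of
Theorem~\ref{thm:main} and Proposition~\ref{prop:rec} remain valid.

\section{Illustrative Example}

The following example can be checked by hand. Let $n=4^h$ and
$\varepsilon=1/(1+\sqrt n)$, and consider the open-loop unstable system
\[
x^+=(a_1p_1+a_2p_2)x+u+w,\qquad a_1=1.2,\quad a_2=0.8,\qquad
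\mathcal P=\mathsf{conv}\{e_1,e_2\},\qquad |w|\le\varepsilon\one .
\]
Let $v_1,\dots,v_n$ be the columns of the Hadamard matrix
$(\one\one^\top-2I_4)^{\otimes h}$. For each $l\in\mathbb I_1^n$ and $j\in\{1,2\}$,
start at the origin, apply $u=v_l$, and then apply $u=-a_jv_l$ with $p=e_j$.
Suppose that the disturbance happens to be zero, so that the state returns to the
origin each time. This gives one trajectory with $T=4n$.

Take $C=F=\W=\D=I_n$, $\K^j=-a_jI_n$ and the trivial cover. For a model
$M=[A^1\ A^2\ B]$, let $y^\top$ be any row of $A^j-a_jB$. The data impose
$|v_l^\top y|\le\varepsilon$ for all $l$. Since $\sum_lv_lv_l^\top=nI_n$,
\[
2\varepsilon\sqrt n\,\big(\varepsilon\sqrt n-y^\top\theta\big)
=\sum_l\big(\varepsilon^2-(v_l^\top y)^2\big)
+\varepsilon^2\sum_l(1-\theta_l^2)+\|\sqrt n\,y-\varepsilon\theta\|_2^2 .
\]
This is~\eqref{eq:cone} with $\bm\gamma_k=\varepsilon\sqrt n$. As
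$\bm\gamma_k+\bar w_k=1$, the unit cube is robustly invariant. The bound is attained
at the admissible row $y=\varepsilon\one/\sqrt n$ and $\theta=\one$, so the
certificate loses nothing here.

For $n=16$ we have used $32$ LMIs, whereas~\cite{mgp} requires $2^{21}$ pairs.
Bounding each entry of $y$ separately would also avoid the vertices, but it fails.
The rows $y=\pm\varepsilon e_l$ are admissible, so the resulting bound on
$\|x^+\|_\infty$ is at least $(n+1)\varepsilon=3.4$.

\section{Conclusion}

Robust invariance of a symmetric polytope under gain-scheduled linear feedback can
be certified from noisy LPV data by LMIs of polynomial size. For prescribed facet
directions and a fixed contraction margin, their conservatism is at most a
logarithmic enlargement of the model set. The exponents in this bound cannot be
lowered in polynomial time unless NP has quasi-polynomial-time algorithms. The
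best loss without a margin, and global optimization over the facet directions, are
not settled here.

\section{Appendix: Proof of Lemma~\ref{lem:key}}\label{app:key}

\subsection*{Part (a)}

We combine the classical enclosure of a convex body by means of a simplex of
maximal volume with the exactness of affine rules on simplices
(cf.~\cite{bg}).

The polyhedron $\mathcal F=\{L^\top\vec M:M\in\MT\}\subset\R^{r_i}$ is bounded,
because $\omega(1)\le\gamma$ and the origin is interior to $\Theta_i$. Let
$r'\le r$ be its dimension. We first construct affine functions $b_l$ and points
$g_l$ such that
\begin{equation}\label{eq:simplex}
\sum_lb_l\equiv1,\qquad
b_l(f)\ge0\ \text{ and }\ f=\sum_lb_l(f)g_l\quad(f\in\mathcal F),\qquad
g_l\in\{L^\top\vec M:M\in\MT^{2r-1}\}.
\end{equation}

If $r'=0$, take $b_0=1$ and let $g_0$ be the only point of $\mathcal F$.
Otherwise, choose $v_0,\dots,v_{r'}\in\mathcal F$ spanning a simplex of maximal
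volume. Let $\beta_l(f)$ be the barycentric coordinates of the orthogonal
projection of $f$ on the affine hull of $\mathcal F$. Replacing $v_l$ by
$f\in\mathcal F$ multiplies the volume by $|\beta_l(f)|$, so $\beta_l\le1$ on
$\mathcal F$. Set
\[
b_l=\frac{1-\beta_l}{r'},\qquad g_l=\sum_{h=0}^{r'}v_h-r'v_l .
\]
Then $\sum_lb_l=1$ and $\sum_lb_lg_l=\sum_l\beta_lv_l$. The point $g_l$ is an affine
combination of points of $\mathcal F$, and the absolute values of its coefficients
sum to $2r'-1$. By~\eqref{eq:MTk}, the same combination of models from $\MT$ lies
in $\MT^{2r-1}$. This proves~\eqref{eq:simplex}.

Now put $f=L^\top\vec M$ and $\xi=\sum_lb_l(f)g_l-f$. The vector $\xi$ is affine in
$M$ and vanishes on $\MT$. For any constant $R\ge\max_{\Theta_i}\|\zeta\|_\infty$ we
have the polynomial identity
\[
\gamma-\phi=\sum_lb_l(f)\,(\gamma-g_l^\top\zeta)
+\frac12\sum_h\big[\xi_h(R+\zeta_h)+(-\xi_h)(R-\zeta_h)\big].
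\]
Since $\omega(2r-1)\le\gamma$, every factor on the right is an affine function that
is nonnegative on $\MT\times\Theta_i$. Hence $\gamma-\phi\in\mathcal C_i$.

\subsection*{Part (b)}

\emph{Step 1: separation.}
Let $c_h^\top$ be the rows of $C_i$. The cone $\mathcal C_i$ contains the products
\begin{equation}\label{eq:prod}
\rho_l^2-(z_l^\top\vec M-\hat d_l)^2,\qquad 1-(c_h^\top\zeta)^2 .
\end{equation}
Since $\omega(\kappa)$ is finite, $L^\top$ vanishes on $\ker Z$. Thus $\phi$ belongs
to the space $\mathcal V$ of polynomials of degree at most two that depend on $M$
only through $Z\vec M$. We identify $\mathcal V$ with the space of all polynomials
of degree at most two on $(\ker Z)^\perp\times\R^{r_i}$.

Let $y_0=1$, and let $y_1,y_2,\dots$ be the entries of $Z\vec M-\hat d$ and of
$C_i\zeta$. The products $y_ly_h$ span $\mathcal V$. By~\eqref{eq:prod} and
$\rho\le\one$,
\[
1\pm y_ly_h=\tfrac12\big[(1-y_l^2)+(1-y_h^2)+(y_l\pm y_h)^2\big]\in\mathcal C_i .
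\]
So the constant $1$ is an interior point of $\mathcal C_i\cap\mathcal V$ in
$\mathcal V$.

Suppose that $\gamma-\phi\notin\mathcal C_i$. Then there is a nonzero linear
functional $\mathcal E$ on $\mathcal V$ that is nonnegative on
$\mathcal C_i\cap\mathcal V$ and satisfies $\mathcal E(\gamma-\phi)\le0$. It is
positive at the interior point $1$, and we normalize it by $\mathcal E(1)=1$.

\emph{Step 2: a Gaussian representation.}
Let $(\bar M,\bar\zeta)$ be the first moments of $\mathcal E$. Its centered second
moments form a positive semidefinite matrix, because $\mathcal E$ is nonnegative on
squares. Let $(\Delta,\delta)$ be a centered Gaussian vector with this covariance.
Then $\mathcal E(f)=\E f(\bar M+\Delta,\bar\zeta+\delta)$ for all $f\in\mathcal V$.
In particular,
\begin{equation}\label{eq:sep}
\gamma\le\phi(\bar M,\bar\zeta)+\E\,\phi(\Delta,\delta).
\end{equation}
Let $\sigma_l$ and $\tau_h$ be the standard deviations of $z_l^\top\vec\Delta$ and
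$c_h^\top\delta$. Applying $\mathcal E$ to~\eqref{eq:prod} gives
\begin{equation}\label{eq:var}
(z_l^\top\vec{\bar M}-\hat d_l)^2+\sigma_l^2\le\rho_l^2,\qquad
(c_h^\top\bar\zeta)^2+\tau_h^2\le1 .
\end{equation}
Hence $\bar M\in\MT$ and $\lambda\bar\zeta\in\Theta_i$, so
$\Gamma:=\omega(\kappa)/\lambda-\phi(\bar M,\bar\zeta)\ge0$.

\emph{Step 3: rounding around the mean.}
Put $\alpha=\sqrt{\kappa^2-1}$, $\beta=\sqrt{\lambda^{-2}-1}$, and
\[
U=\max_l|z_l^\top\vec\Delta|/\sigma_l,\qquad V=\max_h|c_h^\top\delta|/\tau_h .
\]
A term with zero denominator has zero numerator almost surely and is read as $0$.
If $UV>0$, then~\eqref{eq:var} and the Cauchy--Schwarz inequality give
\[
\bar M\pm\frac{\alpha}{U}\Delta\in\MT^\kappa,\qquad
\lambda\Big(\bar\zeta\pm\frac{\beta}{V}\delta\Big)\in\Theta_i .
\]
Evaluate $\phi$ at the sign choices $(+,+)$ and $(-,-)$ and average. The cross terms
cancel, and we obtain
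\begin{equation}\label{eq:round}
\alpha\beta\,\phi(\Delta,\delta)\le UV\,\Gamma .
\end{equation}
If $UV=0$, then $\Delta=0$ or $\delta=0$ almost surely, and~\eqref{eq:round} still
holds. By Lemma~\ref{lem:gauss} and~\eqref{eq:trade},
$\E(UV)\le(\E U^2\,\E V^2)^{1/2}\le\alpha\beta$. Therefore
$\E\,\phi(\Delta,\delta)\le\Gamma$. With~\eqref{eq:sep} this yields
$\lambda\gamma\le\omega(\kappa)$, contrary to the hypothesis.

\emph{Step 4: square $C_i$.}
Here we round by signs, as in~\cite{nes}. Write
$\phi(\Delta,\zeta)=\sum_h\xi_h\,c_h^\top\zeta$, where
$\xi=C_i^{-\top}L^\top\vec\Delta$ is centered Gaussian. Define $\delta'$ by
$c_h^\top\delta'=\tau_h\operatorname{sign}\xi_h$. Then
\[
\E\,\phi(\Delta,\delta)\le\sum_h\tau_h(\E\xi_h^2)^{1/2}
=\sqrt{\pi/2}\;\E\,\phi(\Delta,\delta').
\]
Step 3, with $\delta'$ in place of $\delta/V$, gives
$\alpha\beta\,\phi(\Delta,\delta')\le U\Gamma$. Moreover,
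$\sqrt{\pi/2}\,\E U\le\sqrt{\pi\ln(eTn_w)}\le\alpha\beta$. We again obtain
$\E\,\phi(\Delta,\delta)\le\Gamma$, and the same contradiction. \qed

\section{Appendix: Proof of Theorem~\ref{thm:hard}}\label{app:hard}

A \emph{projection game} is a bipartite graph in which each edge carries a map
from left labels to right labels. A labeling of the vertices satisfies an edge if
this map sends the label of its left end to the label of its right end. The value
$\val$ is the largest fraction of edges that one labeling satisfies. We use the
following result of Minzer and Zheng~\cite[Thm.~1.3]{mz}.
\begin{quote}
For every $\varepsilon>0$ and every sufficiently large power of two $q$, it is
NP-hard to distinguish $\val\ge1/2$ from $\val\le q^{-(1-\varepsilon)}$, for
projection games with at most $q$ labels on each side.
\end{quote}
We call these the \emph{high} and the \emph{low} case. Fix $\varepsilon<1/2$ and such
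a $q$ with $q^{\varepsilon/2}\ge2$. By duplicating labels and deleting isolated
vertices, we may assume that each side has exactly $q$ labels and that every vertex
lies on an edge. Let $\ell$ be the logarithm of the size of the game. Implied
constants may depend on $q$.

Reductions from such games to quadratic maximization go back to~\cite{abhks}. The
Euclidean estimate in Step~1 adapts the collision norm of~\cite{ds}, and the
averaging constraints in Step~2 are a symmetrized version of the sequence
form~\cite{vs}.

\subsection*{Step 1: amplifying the gap}

We write $i,j$ for left and right vertices and $a,b$ for their labels. Let
$\mathsf B_{(j,b),(i,a)}$ be the fraction of edges that join $i$ to $j$ and map $a$
to $b$. Let $\mu_j$ be the fraction of edges at $j$. Define a matrix $R$, with rows
indexed by $j$ and $\sigma\in\{\pm1\}^q$, by
\[
R_{(j,\sigma),(i,a)}=2^{-q}\sum_b\sigma_b\,\mathsf B_{(j,b),(i,a)} .
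\]
Consider vectors $v$ indexed by words of length $k$ in the letters $(i,a)$, and let
$v_\alpha$ be the subvector indexed by the words with prefix $\alpha$. Define norms
by
\[
\|v\|_{(0)}=|v|,\qquad \|v\|_{(k)}=\max_i\sum_a\|v_{(i,a)}\|_{(k-1)} .
\]
If there are $n_L$ left vertices, $\|\cdot\|_{(k)}$ is the maximum of $N_k$ explicit
linear forms, where $N_0=2$ and $N_k=n_LN_{k-1}^q$. Thus $\ln N_k=O(q^k\ell)$.

Let $\chi\in\{0,1\}^{n_Lq}$ indicate the left labels of an optimal labeling, so that
$\|\chi^{\otimes k}\|_{(k)}=1$. We claim that
\begin{equation}\label{eq:amp}
\|R^{\otimes k}\chi^{\otimes k}\|_1\ge\val^k,\qquad
\|R^{\otimes k}v\|_1\le\val^{k/2}\|v\|_{(k)}\quad\text{for all }v .
\end{equation}
If $b(j)$ are the optimal right labels, then
$\|R\chi\|_1\ge\sum_{j,\sigma}\sigma_{b(j)}(R\chi)_{(j,\sigma)}=\val$. The first
inequality follows because $\|\cdot\|_1$ is multiplicative on Kronecker products.

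For the second, let $S\ge0$ be obtained from $\mathsf B$ by dividing row $(j,b)$ by
$\sqrt{\mu_j}$. Suppose that $\|v\|_{(1)}\le1$, and put $\psi=\mathsf B|v|$. Each
edge maps a left label to exactly one right label, so $\sum_b\psi_{(j,b)}\le\mu_j$.
Consequently
\[
\|Sv\|_2^2\le\sum_j\max_b\psi_{(j,b)}\le\val .
\]
For the last inequality, give each $i$ a random label, equal to $a$ with
probability at least $|v_{(i,a)}|$, and give each $j$ a maximizing label $b$.

We deduce by induction that $\|S^{\otimes k}v\|_2\le\val^{k/2}\|v\|_{(k)}$. Put
$\bar v_{(i,a)}=\|v_{(i,a)}\|_{(k-1)}$. By $S\ge0$ and the triangle inequality, block
$(j,b)$ of $S^{\otimes k}v$ has Euclidean norm at most
$\val^{(k-1)/2}(S\bar v)_{(j,b)}$. Since $\|\bar v\|_{(1)}=\|v\|_{(k)}$, the case
$k=1$ completes the induction step.

Finally, $R=\operatorname{diag}(\varrho)\,OS$, where
$\varrho_{(j,\sigma)}=(2^{-q}\mu_j)^{1/2}$ and $O$ is block diagonal with entries
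$O_{(j,\sigma),(j,b)}=2^{-q/2}\sigma_b$. We have $\|\varrho\|_2=1$ and $O^\top O=I$,
and both properties pass to Kronecker powers. The Cauchy--Schwarz inequality gives
$\|R^{\otimes k}v\|_1\le\|S^{\otimes k}v\|_2$, which proves~\eqref{eq:amp}.

Set $\tilde R=2^kR^{\otimes k}$, $\eta=q^{-k}\le1/4$ and
$\kappa_0=q^{k(1/2-\varepsilon)}/8$, with $k$ large enough that $\kappa_0\ge1$.
By~\eqref{eq:amp} and $q^{\varepsilon/2}\ge2$,
\begin{equation}\label{eq:gap}
\|\tilde R\chi^{\otimes k}\|_1\ge1\ \text{ (high case)},\qquad
\kappa_0\|\tilde Rv\|_1\le\tfrac18\|v\|_{(k)}\ \text{ for all $v$ (low case)}.
\end{equation}

\subsection*{Step 2: three bilinear problems}

We give three constructions of bounded 0-symmetric polytopes $P,Q$, a vector $g$, a
matrix $J$ and a number $\lambda\in[1/2,1)$. In each of them, the function
$\Phi(\kappa)=\max\{g^\top\xi+\kappa\,y^\top J\xi:\xi\in P,\ y\in Q\}$ satisfies
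\begin{equation}\label{eq:Phi}
\Phi(1)>1\ \text{ (high case)},\qquad \Phi(\kappa_0)\le\lambda-\eta\ \text{ (low case)}.
\end{equation}

\emph{Construction 1.} Let $P$ be the unit cube and $Q$ the unit ball of
$\|\cdot\|_{(k)}$. Take $g=0$, $J=2\tilde R^\top$ and $\lambda=1/2$.
By~\eqref{eq:gap}, $\Phi(1)\ge2$ in the high case and $\Phi(\kappa_0)\le1/4$ in the
low case.

\emph{Construction 2.} Exchange $P$ and $Q$ in Construction~1, and transpose $J$.

\emph{Construction 3.} Let $Q$ be the unit cube. Let $\xi=(v,t)$, where $t$ has one
entry for each word of length at most $k$, including the empty word $\emptyset$.
Define $P$ by
\[
|t_\alpha\pm v_\alpha|\le1\quad(|\alpha|=k),\qquad
t_\alpha=\frac1q\sum_at_{\alpha(i,a)}\quad(|\alpha|<k,\ \text{all }i).
\]
Take $g^\top\xi=(1-2\eta)t_\emptyset$, $J\xi=3\eta\tilde Rv$ and $\lambda=1-\eta$.

On $P$ we have $\|v_\alpha\|_{(k-|\alpha|)}\le q^{k-|\alpha|}(1-t_\alpha)$. This is
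immediate for $|\alpha|=k$, and it passes to shorter words by summing over $a$ and
maximizing over $i$. In particular, $\eta\|v\|_{(k)}\le1-t_\emptyset$. In the low
case,~\eqref{eq:gap} therefore gives
\[
g^\top\xi+\kappa_0\|J\xi\|_1\le(1-2\eta)t_\emptyset+\tfrac38(1-t_\emptyset)\le1-2\eta .
\]
In the high case, take $v=\chi^{\otimes k}$ and
$t_\alpha=1-q^{|\alpha|-k}(\chi^{\otimes|\alpha|})_\alpha$. This point belongs to $P$
and has $t_\emptyset=1-\eta$. Hence $\Phi(1)\ge(1-2\eta)(1-\eta)+3\eta>1$. We
eliminate the equalities defining $P$ by passing to a rational basis of their
solution space.

In all three constructions we can now write $P=\{\xi\in\R^{n_1}:|C_P\xi|\le\one\}$
and $Q=\{y\in\R^{n_2}:|C_Qy|\le\one\}$, with $C_P$ and $C_Q$ of full column rank.

\subsection*{Step 3: realization by a single trajectory}

Let $s=1$ and $\mathcal P=\{1\}$, and let $0<\delta\le1$ be chosen below. The state
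is $x=(\xi,\psi,z)\in\R^{n_1}\times\R^{n_2}\times\R$. The true system and the
candidate set are
\begin{gather*}
(\xi,\psi)^+=u+w',\qquad z^+=g^\top\xi+w'',\qquad
|w'|\le\delta^3\one,\quad|w''|\le\delta,\\
\mathcal S=\mathcal X=\{x:\ |C_P\xi|\le\one,\ |\psi-J\xi|\le\delta\one,\ |z|\le1\}.
\end{gather*}

The data are generated with zero disturbance. Start from $x_1=(0,0,1)$ with $u_1=0$,
so that $x_2=0$. Then apply the three inputs $\hat u,0,0$ for each $\hat u=(e_l,0)$,
$l\in\mathbb I_1^{n_1}$, and for each $\hat u=(0,\delta c)$, where $c^\top$ is a row
of $C_Q$. Each triple returns the state to the origin. Let $\mathcal U$ be a cube
centered at the origin that contains these inputs.

The regressors span the whole space, and each of them is supported on just one of
the blocks $\xi,\psi,z,u$. The set $\MT$ is symmetric about $M_o$, so
$\MT^\kappa=M_o+\kappa(\MT-M_o)$. Its constraints decouple over the rows of $M-M_o$
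and over the four blocks of each row. In the last row, the $\psi$-block ranges
exactly over $Q$, and the entries of the $\xi$- and $z$-blocks are at most $\delta$
in magnitude. Every other row ranges over $\delta^2$ times the range of the last
row.

\emph{High case.} Let $(\xi,y)$ attain $\Phi(1)$. Take the state
$(\xi,J\xi,0)\in\mathcal S$ and $w=0$. Take the model obtained from $M_o$ by adding
$y^\top$ to the $\psi$-block of its last row. This model is admissible, and
$z^+=\Phi(1)>1$ for every input. So every test rejects the instance.

\emph{Low case.} Take $\K=0$, which satisfies the constraints. For all
$x\in\mathcal S$, $w\in\mathcal W$ and $M\in\MT^{\kappa_0}$, the description of $\MT$
above gives
\[
|z^+|\le\Phi(\kappa_0)+c_0\delta,\qquad |C_P\xi^+|\le c_0\delta^2\one,\qquad
|\psi^+-J\xi^+|\le c_0\delta^2\one .
\]
Here $c_0\ge1$ is a rational number independent of $\delta$. It can be computed in
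polynomial time from the bound $\kappa_0\le q^k$, the entries of $C_P$ and $J$, and
the coordinate ranges of $P$ and $Q$, which are values of linear programs. Choose
$\delta=\eta/c_0$. By~\eqref{eq:Phi} and $\eta\le\lambda$, we get
$x^+\in\lambda\mathcal S$. The pair is thus $(\kappa_0,\lambda)$-invariant, and every
test with loss at most $\kappa_0$ accepts the instance.

\subsection*{Step 4: choice of parameters}

The instance has $n=n_w=n_1+n_2+1$, so $\ln n=O(k\ell)$. Furthermore,
$n_c=\operatorname{rows}(C_P)+n_2+1$ and $T=1+3(n_1+\operatorname{rows}(C_Q))$. This
gives the following sizes.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Construction&$\ln(eTn_w)$&$\ln(en_c)$&$(1-\lambda)^{-1}$\\\hline
1&$O(q^k\ell)$&$O(k\ell)$&$2$\\
2&$O(k\ell)$&$O(q^k\ell)$&$2$\\
3&$O(k\ell)$&$O(k\ell)$&$q^k$\\\hline
\end{tabular}
\end{center}

For (a), let $a_h<1/2$ and use Construction~$h$, with $\varepsilon<1/2-a_h$. The loss
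of the test is then $O\big(q^{ka_h}(k\ell)^{a_1+a_2}\big)$. Choose a constant
$\Lambda$ with $\Lambda(1/2-\varepsilon-a_h)>a_1+a_2$, and put
$k=\lceil\Lambda\log_q\ell\rceil$. For all large games, the loss is at most
$\kappa_0$.

For (b), use Construction~3 with $\varepsilon=1/4$ and $k=\lceil\ell^\Lambda\rceil$,
where $\Lambda>a(\Lambda+1)$. Then $\ln\kappa_0=\Omega(\ell^\Lambda)$, while
$(\ln n)^a=O(\ell^{a(\Lambda+1)})$. So the loss is again at most $\kappa_0$ for all
large games. A $(\kappa_0,\lambda)$-invariant pair is also $(\kappa_0,1)$-invariant,
so the test run with $\lambda=1$ accepts in the low case.

In both parts, the instance is built in time $\exp(O(\ell^{\Lambda+1}))$, and the
test separates the high case from the low case. A polynomial-time test would
therefore solve an NP-hard problem in quasi-polynomial time, contrary to the
assumption. \qed

\begin{thebibliography}{99}\small

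\bibitem{ans} K.~M. Anstreicher. Semidefinite programming versus the
reformulation-linearization technique for nonconvex quadratically constrained
quadratic programming. \emph{J. Global Optim.}, 43, 2009.

\bibitem{abhks} S.~Arora, E.~Berger, E.~Hazan, G.~Kindler, and M.~Safra. On
non-approximability for quadratic programs. In \emph{Proc. FOCS}, 2005.

\bibitem{bnr} A.~Ben-Tal, A.~Nemirovski, and C.~Roos. Robust solutions of uncertain
quadratic and conic-quadratic problems. \emph{SIAM J. Optim.}, 13, 2002.

\bibitem{bg} D.~Bertsimas and V.~Goyal. On the power and limitations of affine
policies in two-stage adaptive optimization. \emph{Math. Program.}, 134, 2012.

\bibitem{bdt} A.~Bisoffi, C.~De Persis, and P.~Tesi. Controller design for robust
invariance from noisy data. \emph{IEEE Trans. Automat. Control}, 68, 2023.
arXiv:2007.13181.

\bibitem{bm} F.~Blanchini and S.~Miani. \emph{Set-Theoretic Methods in Control}.
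Birkh\"auser, 2nd edition, 2015.

\bibitem{ds} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In
\emph{Proc. STOC}, 2014.

\bibitem{efg} O.~El Housni, A.~Foussoul, and V.~Goyal. LP-based approximations for
disjoint bilinear and two-stage adjustable robust optimization. arXiv:2112.00868,
2021.

\bibitem{flm} T.~Figiel, J.~Lindenstrauss, and V.~D. Milman. The dimension of almost
spherical sections of convex bodies. \emph{Acta Math.}, 139, 1977.

\bibitem{gmfp} A.~Gupta, M.~Mejari, P.~Falcone, and D.~Piga. Computation of parameter
dependent robust invariant sets for LPV models with guaranteed performance.
\emph{Automatica}, 151, 2023.

\bibitem{jkn} A.~Juditsky, G.~Kotsalis, and A.~Nemirovski. Tight computationally
efficient approximation of matrix norms with applications. arXiv:2110.04389, 2021.

\bibitem{mgp} M.~Mejari, A.~Gupta, and D.~Piga. Data-driven computation of robust
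invariant sets and gain-scheduled controllers for linear parameter-varying systems.
\emph{IEEE Control Syst. Lett.}, 7, 2023. arXiv:2309.01814.

\bibitem{mmb} M.~Mejari, S.~K. Mulagaleti, and A.~Bemporad. Data-driven synthesis of
configuration-constrained robust invariant sets for linear parameter-varying
systems. arXiv:2309.06998, 2023.

\bibitem{mds} J.~Miller, T.~Dai, and M.~Sznaier. Data-driven superstabilizing control
under quadratically-bounded errors-in-variables noise. arXiv:2403.03624, 2024.

\bibitem{mz} D.~Minzer and K.~Z. Zheng. Near optimal alphabet-soundness tradeoff
PCPs. In \emph{Proc. STOC}, 2024. arXiv:2404.07441.

\bibitem{nrt} A.~Nemirovski, C.~Roos, and T.~Terlaky. On maximization of quadratic
form over intersection of ellipsoids with common center. \emph{Math. Program.}, 86,
1999.

\bibitem{nes} Yu.~Nesterov. Semidefinite relaxation and nonconvex quadratic
optimization. \emph{Optim. Methods Softw.}, 9, 1998.

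\bibitem{sch} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley,
1986.

\bibitem{sa} H.~D. Sherali and W.~P. Adams. \emph{A Reformulation-Linearization
Technique for Solving Discrete and Continuous Nonconvex Problems}. Kluwer, 1999.

\bibitem{vh} M.~E. Villanueva and B.~Houska. Verifying control invariance of
H-polytopes is coNP-complete. arXiv:2610.36773, 2026.

\bibitem{vs} B.~von Stengel. Efficient computation of behavior strategies.
\emph{Games Econom. Behav.}, 14, 1996.

\bibitem{wa} C.~Wang and D.~Angeli. Data-driven synthesis of robust positively
invariant sets from noisy data. arXiv:2603.22460, 2026.

\end{thebibliography}
\end{document}
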